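# The Exact JaKoB Law: Finite-Length Limits of Attention-Constrained Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** When candidates are cheap to produce and costly to check, a decision-maker screens $K$ records and verifies only $B$ of them. You (2026) bounded the resulting information gain by a baseline plus a term of order $\sqrt{JKB}$, where $J$ is the screening information per record, and matched this order in a weak-screening limit with independent claims. We determine the largest possible gain exactly, for all $J,K,B$ and every prevalence $p$. The result covers both independent claims and a shared latent state, allows adaptive verification, and identifies the unique optimal score distribution. It yields a scaling law with universal constants, in which the square root describes only the range $JK\lesssim pB$. Beyond that range the number of extra hits grows almost linearly in $JK$ until it saturates. We also find the exact price of using one screen for all budgets, and we solve the interactive version of the problem.

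## 1 Introduction

### 1.1 Background and key problem

Retrieval systems and generative models supply many more candidates than anyone can audit. A cheap screen therefore decides where verification effort goes. You [1] formalized this as *attention-constrained inference* (ACI). Each of $K$ records is informative with probability $p$, and a screen reveals $J$ nats about whether it is. At most $B$ records are verified, and an informative one carries $I_{\rm ver}$ nats about a latent state. The main theorem of [1], the "JaKoB" law, reads in nats

$$
\mathrm{Gain}\le I_{\rm ver}\Big(Bp+\sqrt{JKB/2}\Big).\tag{1}
$$

The lower bound in [1] has the same order. It is proved for fixed $p$ and $B/K$, as $J\to0$ and $K\to\infty$, when each record concerns its own independent claim. Its constant is smaller than that of (1) and vanishes as $p\to0$. The true limit is thus left open for rare informative records, strong screens, finite windows and a shared latent state. We know of no later improvement of (1).

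### 1.2 Main contributions

**Exact throughput.** We find the maximum gain over all screens of quality $J$ and all adaptive policies, at every finite $(K,B)$ and in both models of [1] (Theorem 5). This is the best possible replacement for (1).

**A matching one-bit screen.** Call the gain in excess of blind verification the *leverage*. One scalar equation determines the optimal leverage up to a factor $1-\delta$, where $\delta\le\min\{1/2,(2\pi B(1-B/K))^{-1/2}\}$. A one-bit screen attains the lower bound, and the factor is optimal for every $(K,B)$ (Theorem 7).

**A scaling law with universal constants.** For independent claims and all parameter values, the optimal leverage lies between $I_{\rm ver}\Lambda/16$ and $2I_{\rm ver}\Lambda$, where

$$
\Lambda=\min\left\{B(1-p),\ (K-B)p,\ \frac{JK}{\ln\big(1+\sqrt{JK/\nu}\big)}\right\},
\qquad \nu=p(1-p)B\Big(1-\frac BK\Big).\tag{2}
$$

Theorem 8 proves this and its counterpart for a shared state. In particular, (1) can be loose by an unbounded factor even far from saturation.

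**Unknown budgets and interaction.** We compute the largest fraction of the optimal leverage that a single screen can secure at all budgets. It is asymptotic to $\sqrt{2/\ln(1/J)}$ as $J\to0$ (Theorem 10). We also give the exact throughput when screening acts jointly on all records and responds to verification outcomes (Theorem 11).

### 1.3 Paper organization

Earlier work is reviewed in Section 2, and the model is fixed in Section 3. The results appear in Section 4 and are discussed in Section 5. Appendix A treats interactive screening. All proofs are in Appendices B and C.

## 2 Related Work

### 2.1 Information bounds on selection

The proof of (1) combines data processing with Pinsker's inequality, in the spirit of Russo and Zou [2]. Retaining the full information of a binary test is classical. It gives the iso-information curves of Metz, Goodenough and Rossmann [3], and related bounds appear in [4, 5]. Lemma 6 is of this kind, and we do not claim it as new. Those works concern a single test. Here a hard budget couples $K$ selections, and the gain may be nonlinear in the number of hits.

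### 2.2 Extremal order statistics

Optimizing an expected order statistic over quantile functions goes back to Moriguti [6] and Hartley and David [7]. Nagaraja [8] developed the theory of the mean of the top $B$ observations. We borrow the quantile viewpoint and the standard device of conditioning on the next order statistic. Our constraint is on information rather than variance, and our objective is concave rather than linear. The factor $1-\delta$ comes from de Moivre's mean deviation identity [9]. A similar factor occurs in Yan's correlation-gap bound for multi-unit pricing [10].

### 2.3 Rational inattention and adaptivity

Information costs lead to logit choice rules, as in Matějka and McKay [11], and to log-sum-exp Bellman equations, as in Todorov [12]. Appendix A uses both ideas. The main problem differs because one channel must act separately on each record.

For independent labels, choosing the largest probabilities is known to maximize the expected number of verified hits; see the discussion in [13]. Lemma 4 checks that this rule also maximizes information about a shared state. Yueksel [14] derives exact frontiers for information acquisition interleaved with verifier calls, which is the closest precedent for the budget used in Appendix A.

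## 3 System Model

We use the haystack model of [1] and additionally allow adaptive policies. Information is in nats. We write $h$ for binary entropy, $d(\cdot\|\cdot)$ for binary relative entropy, and $\sigma(z)=1/(1+e^{-z})$. Integrals without limits are over $(0,1)$. Throughout,

$$
0<p<1,\qquad 0<J\le h(p),\qquad 1\le B<K,\qquad \alpha=B/K .
$$

### 3.1 Screening and verification

**Assumption 1 (Screening).** The pairs $(T_i,Z_i)$, $i\le K$, are i.i.d. and independent of the latent state $\Theta$. The type $T_i$ is Bernoulli$(p)$, and record $i$ is *informative* if $T_i=1$. The *screen* is the channel $P_{Z|T}$. It is *admissible* if $I(T;Z)\le J$.

**Assumption 2 (Verification).** Verifying record $i$ returns $(T_i,V_i)$. The outputs $V_i$ are independent given $(\Theta,T^K,Z^K)$. If $T_i=0$, then $V_i$ has a fixed law. If $T_i=1$, then $V_i$ is the output of a fixed channel, whose input depends on the model.

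- In the *global model* the input is $\Theta$, which has prior $P_\Theta$ on a finite set.
- In the *decoupled model* the input is $\Theta_i$, where $\Theta=(\Theta_1,\dots,\Theta_K)$ has i.i.d. coordinates with law $P_\Theta$.

The mutual information across this channel is $I_{\rm ver}>0$.

### 3.2 Policies and throughput

A policy sees $Z^K$ and an independent seed, and then verifies up to $B$ distinct records in sequence. Each choice may depend on earlier outcomes. Its *gain* is the reduction in Bayes log-loss, that is, the mutual information between $\Theta$ and the transcript. Further observations cannot reduce the gain, so we may assume that exactly $B$ records are verified.

**Definition 3 (Optimal throughput).** $G^\star=G^\star(J,K,B)$ is the supremum of the gain over admissible screens and policies.

A *hit* is a verified informative record. Let $f(n)$ be the information about $\Theta$ in the outputs of $n$ informative records, and put

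$$
F(q)=\mathbb E f(\mathrm{Bin}(B,q)).
$$

Blind verification gains $F(p)$, so the leverage is the gain minus $F(p)$. In the decoupled model, $F(q)=I_{\rm ver}Bq$.

### 3.3 Score profiles

The score of a record is $\eta(Z)=\mathbb P(T=1\mid Z)$. The *profile* of a screen is the nonincreasing function $s:(0,1)\to[0,1]$ such that $s(U)$ has the law of $\eta(Z)$ for uniform $U$. It satisfies

$$
\int s=p,\qquad \int d(s\|p)=I(T;Z).
$$

Conversely, every nonincreasing $s:(0,1)\to[0,1]$ with mean $p$ is a profile: take $Z$ uniform and $\mathbb P(T=1\mid Z)=s(Z)$. We write

$$
m_s(u)=\frac1u\int_0^u s,\qquad C_s(u)=\int_0^u(s-p).
$$

## 4 Main Theoretical Results

Assumptions 1 and 2 are in force throughout. Every statement covers both models unless it names one.

### 4.1 The exact tradeoff between screening and verification

We first ask what a given screen can achieve. Let $Y\sim\mathrm{Beta}(B+1,K-B)$, with density $\beta$.

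**Lemma 4 (Gain of a given screen).** The function $F$ is concave, with $F(0)=0$ and $0<F'\le BI_{\rm ver}$ on $[0,1)$. For a screen with profile $s$, verifying the $B$ highest scores is optimal among adaptive policies, and it gains

$$
G(s)=\mathbb E\,F\big(m_s(Y)\big).\tag{3}
$$

By (3), the gain is concave in the profile even when the records share a latent state. This makes the optimization over screens solvable.

**Theorem 5 (Exact throughput).** Let $J<h(p)$. Up to null sets, exactly one function $s$ satisfies, for some $a\in\mathbb R$ and $\lambda>0$,

$$
s(u)=\sigma\Big(a+\lambda\int_u^1F'(m_s(y))\,\frac{\beta(y)}y\,dy\Big),\qquad \int s=p,\qquad\int d(s\|p)=J.\tag{4}
$$

It is strictly decreasing, it is the unique optimal profile, and $G^\star=\mathbb EF(m_s(Y))$.

In the decoupled model, put $w(u)=\mathbb P(\mathrm{Bin}(K-1,u)\le B-1)$. The optimal profile has the form $\sigma(a+\lambda w)$, and

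$$
G^\star=I_{\rm ver}K\min_{a\in\mathbb R,\ \lambda>0}\ \frac1\lambda\Big[J-h(p)-ap+\int\ln\big(1+e^{a+\lambda w(u)}\big)\,du\Big].\tag{5}
$$

If $J=h(p)$, then in both models $G^\star=\mathbb Ef(\min\{B,M\})$, where $M\sim\mathrm{Bin}(K,p)$.

Theorem 5 is both a converse and an achievability result. The optimal screen uses exactly $J$ nats, so no smaller bound holds for all screens of that quality.

### 4.2 Achievability with a one-bit screen

We next look for a simpler expression. Two bits with means $u$ and $p$ and covariance $x$ have mutual information

$$
\iota(u,x)=u\,d\Big(p+\frac xu\,\Big\|\,p\Big)+(1-u)\,d\Big(p-\frac x{1-u}\,\Big\|\,p\Big).
$$

Their covariance is at most $\bar x(u)=\min\{u(1-p),(1-u)p\}$. Set $x_J(0)=x_J(1)=0$ and define

$$
x_J(u)=\max\{x\in[0,\bar x(u)]:\iota(u,x)\le J\},\qquad q_J=p+\frac{x_J(\alpha)}\alpha .
$$

**Lemma 6 (Enrichment frontier).** Take an admissible screen with profile $s$. If $S$ is a bit with mean $u$ and $T-Z-S$ is a Markov chain, then $\mathrm{Cov}(T,S)\le x_J(u)$. In particular, $C_s\le x_J$. The function $x_J$ is concave.

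Thus $q_J$ is the best hit rate when the budget need only hold on average. The next theorem bounds the cost of a hard budget.

**Theorem 7 (Two-sided finite-length law).** Let $\delta=\binom KB\alpha^B(1-\alpha)^{K-B}$. Then $\delta\le\min\{1/2,(2\pi B(1-\alpha))^{-1/2}\}$, and

$$
(1-\delta)\big[F(q_J)-F(p)\big]\ \le\ G^\star-F(p)\ \le\ F(q_J)-F(p).\tag{6}
$$

A one-bit screen achieves at least the lower bound. For every $(K,B)$, neither factor, $1-\delta$ or $1$, can be improved.

The relative error in (6) does not depend on $p$, $J$, the prior or the verification channel. It vanishes whenever $B$ and $K-B$ grow.

For example, take the decoupled model with $p=10^{-4}$, $J=10^{-5}$, $K=10^7$ and $B=10^3$. Then (6) places $G^\star/I_{\rm ver}$ between $22.2$ and $22.6$, whereas (1) gives about $223.7$.

### 4.3 The scaling law in the haystack regime

**Theorem 8 (Uniform scaling law).** With $\Lambda$ as in (2),

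$$
\frac1{16}\Big[F\Big(p+\frac\Lambda B\Big)-F(p)\Big]\le G^\star-F(p)\le2\Big[F\Big(p+\frac\Lambda B\Big)-F(p)\Big].
$$

Theorem 8 says that the best screen is worth about $\Lambda$ extra hits. There are three regimes.

- *Weak screening.* If $JK\le\nu$, then $\Lambda\asymp\sqrt{\nu JK}$. For fixed $p$ and $\alpha$, this is the order found in [1].
- *Rare hits.* If $JK\gg\nu$, then $\Lambda\asymp JK/\ln(JK/\nu)$ until saturation. The budget $B$ enters only through a logarithm.
- *Saturation.* Either the verification slots or the informative records run out.

It also follows that a leverage of $nI_{\rm ver}$ requires $pB\ge JK/(e^{2JK/n}-1)^2$. For fixed $n$ and $JK$, the necessary budget therefore grows at least like $1/p$. The requirement derived from (1) stays bounded as $p\to0$.

If one keeps the form of (1), its best constant is as follows.

**Corollary 9 (Optimal square-root constant).** Define

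$$
c(p)^2=\frac{1-2p}{\ln((1-p)/p)}\quad(p<\tfrac12),\qquad c(p)^2=2p(1-p)\quad(p\ge\tfrac12).
$$

Then $G^\star\le I_{\rm ver}\big(Bp+c(p)\sqrt{JKB}\big)$. For each $p$, no smaller constant is valid for all $J,K,B$ in the decoupled model.

The constant $1/\sqrt2$ in (1) is thus optimal only at $p=1/2$.

### 4.4 One screen for all budgets and tail leverage

The screens above are tuned to $(K,B)$. For an admissible profile $s$, define its *efficiency*

$$
e(s)=\inf\frac{G(s)-F(p)}{G^\star-F(p)}.
$$

Here $p$ and $J$ are fixed. The infimum runs over all $1\le B<K$, both models, and all priors and verification channels.

**Theorem 10 (Price of an unknown budget).** The maximum of $e(s)$ is the unique $e_J\in(0,1]$ satisfying

$$
\int d\big(p+e_J\,x_J'(u)\,\big\|\,p\big)\,du=J.
$$

It is attained by $s=p+e_Jx_J'$. For fixed $p$, as $J\to0$,

$$
e_J=(1+o(1))\sqrt{\frac2{\ln(1/J)}}.
$$

If the infimum is restricted to the decoupled model with $B\le K/2$, the best efficiency is still at most $(2+o(1))/\sqrt{\ln(1/J)}$.

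Hence a single weak screen cannot follow the optimal curve within a constant factor at all budgets. The proof shows that the best compromise has $s(u)-p$ asymptotically proportional to $u^{-1/2}$ for $J\ll u\ll1$. This is a truncated Pareto tail of index $2$, heavier than the tails of index above $3$ treated in [1].

## 5 Discussion and Conclusion

### 5.1 Design implications

The value of screening is governed by the ratio $JK/\nu$. In the haystack regime, $\nu$ is close to $pB$, the expected number of blind hits. Once $JK$ is well above this number, each extra hit costs on the order of $\ln(JK/\nu)$ nats. If the budget is known, a calibrated flag on a fraction $B/K$ of the records is nearly optimal. Power-law scores arise when one weak screen must serve many budgets.

### 5.2 Limitations and open directions

We optimize over all screens of a given quality. A particular screen may do much worse, and its gain is given by (3). In the global model the exact optimum is specified by the integral equation (4), not in closed form. The constants in Theorem 8 are not optimized. Correlated types, unequal verification costs and strategic producers are not covered.

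## Appendix A. A Fully Solved Extension: Interactive Screening

We keep the i.i.d. types and Assumption 2, and remove the product structure of the screen. A *protocol* has $B$ rounds. Let $\mathcal H_t$ be the transcript after round $t$, with $\mathcal H_0$ an independent seed.

In round $t$, an observation $Z_t$ is drawn from an arbitrary kernel given $(T^K,\mathcal H_{t-1})$. A new record, determined by $(\mathcal H_{t-1},Z_t)$, is then verified. The *cost* of the protocol is

$$
\sum_{t=1}^B I(T^K;Z_t\mid\mathcal H_{t-1}).
$$

Let $G^{\rm int}(L)$ be the supremum of the gain at cost at most $L$. An admissible screen with any policy is a protocol of cost at most $JK$.

For a belief $b$ on the input of the verification channel, let $\mathcal I(b)$ be the mutual information across that channel. In the global model, let $b'$ be the random Bayes update of $b$ after one informative output. In the decoupled model, set $b'=b=P_\Theta$.

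For $\lambda>0$, put $\psi_B=0$. For $0\le t<B$, $0\le m\le K-t$ and $r=m/(K-t)$, put

$$
\psi_t(m,b)=\ln\Big[(1-r)\,e^{\psi_{t+1}(m,b)}+r\,e^{\lambda\mathcal I(b)+\mathbb E\psi_{t+1}(m-1,b')}\Big],\tag{7}
$$

omitting any term whose coefficient is zero.

**Theorem 11 (Exact interactive throughput).** For $L>0$ and $M\sim\mathrm{Bin}(K,p)$,

$$
G^{\rm int}(L)=\inf_{\lambda>0}\frac{L+\mathbb E\psi_0(M,P_\Theta)}\lambda .
$$

In the decoupled model,

$$
e^{\psi_0(m,P_\Theta)}=\binom KB^{-1}\sum_n\binom mn\binom{K-m}{B-n}e^{\lambda I_{\rm ver}n},
\qquad G^\star\le G^{\rm int}(JK)\le F(q_J).
$$

For independent claims, joint screening and feedback therefore raise the optimal leverage by a factor of at most $1/(1-\delta)$. The scaling law (2) remains valid for them.

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4

*Shape of $F$.* Let $\Delta f(n)=f(n+1)-f(n)$. In the decoupled model, $\Delta f=I_{\rm ver}$. In the global model, informative outputs $V_1,V_2,\dots$ are i.i.d. given $\Theta$, so

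$$
\Delta f(n)=I(\Theta;V_{n+1}\mid V^n)=I_{\rm ver}-I(V^n;V_{n+1}).
$$

This is nonnegative, equals $I_{\rm ver}$ at $n=0$, and is nonincreasing in $n$ by exchangeability. Hence $F'(q)=B\,\mathbb E\Delta f(\mathrm{Bin}(B-1,q))$ is nonincreasing and lies between $BI_{\rm ver}(1-q)^{B-1}$ and $BI_{\rm ver}$. Also $F(0)=f(0)=0$.

*Optimal policy.* Condition on $Z^K$ and the seed, which are independent of $\Theta$. The types are then independent Bernoulli variables whose means are the scores, and they are independent of $\Theta$. A fixed set of records gains $\mathbb Ef(N)$, where $N$ is its number of hits. Since $f$ is nondecreasing, the $B$ highest scores form the best fixed set.

We show by induction on $B$, for all priors and score lists, that adaptivity does not help. The case $B=1$ is immediate. Suppose record $i$ is verified first. Given its outcome, what remains is the same problem with budget $B-1$ and unchanged remaining scores. In the global model the prior is updated, and in the decoupled model $\Theta_i$ drops out. By induction, the $B-1$ highest remaining scores are an optimal continuation for every outcome. By the chain rule, the policy gains no more than this fixed set together with $i$.

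*The formula.* Realize the scores as $s(U_i)$ with $U_i$ i.i.d. uniform, and verify the records with the $B$ smallest $U_i$. The $(B+1)$st smallest value has the law of $Y$. Given $Y$, the $B$ smaller values, in random order, are i.i.d. uniform on $(0,Y)$. Therefore

$$
N\mid Y\ \sim\ \mathrm{Bin}(B,m_s(Y)),\tag{8}
$$

which gives (3). ∎

### B.2 Proof of Theorem 5

If $J=h(p)$, then the screen $Z=T$ is admissible. Its profile $\mathbf 1_{(0,p)}$ maximizes $m_s$ pointwise, and it yields $\min\{B,M\}$ hits. This proves the last assertion.

Now let $J<h(p)$. Let $\mathcal C$ be the convex set of measurable $s:(0,1)\to[0,1]$ with $\int s=p$ and $\int d(s\|p)\le J$. We do not require monotonicity, and we extend $G$ to $\mathcal C$ by (3).

*Step 1: linear objectives.* Let $W$ be continuous and nonincreasing on $[0,1]$, and strictly decreasing on $[p,1]$. For each $\lambda\ge0$, there is a unique $a(\lambda)$ such that $s_\lambda=\sigma(a(\lambda)+\lambda W)$ has mean $p$. It is continuous in $\lambda$ by the implicit function theorem.

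Let $t:(0,1)\to[0,1]$ have mean $p$. Integrating the identity

$$
d(t\|p)-d(s\|p)=(t-s)(\operatorname{logit}s-\operatorname{logit}p)+d(t\|s)
$$

with $s=s_\lambda$ gives

$$
\int d(t\|p)-\int d(s_\lambda\|p)=\lambda\int W(t-s_\lambda)+\int d(t\|s_\lambda).\tag{9}
$$

For $t=\mathbf 1_{(0,p)}$, this implies

$$
h(p)\ge\lambda\int(W-W(p))(t-s_\lambda)\ge\lambda\int_p^1(W(p)-W)\,s_\lambda .
$$

Since $W(p)-W>0$ on $(p,1]$, we get $\|s_\lambda-t\|_1=2\int_p^1s_\lambda\to0$ as $\lambda\to\infty$. Thus $\int d(s_\lambda\|p)$ is continuous in $\lambda$, starts at $0$ and tends to $h(p)$. It equals $J$ for some $\lambda>0$.

For any such $\lambda$ and any $t\in\mathcal C$, (9) gives

$$
\lambda\int W(t-s_\lambda)\le-\int d(t\|s_\lambda).
$$

So $s_\lambda$ is the unique maximizer of $t\mapsto\int Wt$ on $\mathcal C$.

*Step 2: the concave problem.* The set $\mathcal C$ is closed, bounded and convex in $L^2$, hence weakly sequentially compact. Weak convergence $s_n\to s$ implies $m_{s_n}\to m_s$ pointwise, and so $G(s_n)\to G(s)$ by bounded convergence. A maximizer of $G$ therefore exists.

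For $s\in\mathcal C$, define

$$
W_s(u)=\int_u^1F'(m_s(y))\frac{\beta(y)}y\,dy .
$$

The integrand is nonnegative, and it is bounded because $B\ge1$. It is positive for $p<y<1$, since there $m_s(y)\le p/y<1$. Hence Step 1 applies to $W_s$.

By Fubini's theorem, the derivative of $G$ at $s$ in the direction $t-s$ is $\int W_s(t-s)$. A maximizer $s$ of $G$ thus maximizes $\int W_st$ over $t\in\mathcal C$. By Step 1, it satisfies (4).

Conversely, let $s$ satisfy (4). For every $t\ne s$ in $\mathcal C$, concavity and Step 1 give

$$
G(t)\le G(s)+\int W_s(t-s)<G(s).
$$

So (4) has exactly one solution, and it is the unique maximizer. Since $s<1$, we have $F'(m_s)>0$ everywhere. Thus $s$ is strictly decreasing and is the profile of an admissible screen. Lemma 4 now gives $G^\star=G(s)$.

*Step 3: the decoupled model.* The function $B\beta(y)/y$ is $K$ times the $\mathrm{Beta}(B,K-B)$ density, whose upper tail is $w$. Hence $W_s=I_{\rm ver}Kw$ and $G(s)=I_{\rm ver}K\int ws$.

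For $s\in\mathcal C$, we have $\int h(s)\ge h(p)-J$. Also $h(s)+\theta s\le\ln(1+e^\theta)$, with equality at $s=\sigma(\theta)$. Taking $\theta=a+\lambda w$ and integrating gives

$$
\lambda\int ws\le J-h(p)-ap+\int\ln(1+e^{a+\lambda w}).
$$

Equality holds for the optimal profile with its own parameters. This proves (5). ∎

### B.3 Proof of Lemma 6

Let $x=\mathrm{Cov}(T,S)$. We may assume $x\ge0$. Then $x\le\bar x(u)$, and $\iota(u,x)=I(T;S)\le J$ by data processing. So $x\le x_J(u)$. Taking $Z$ uniform and $S=\mathbf 1\{Z\le u\}$ gives $C_s(u)\le x_J(u)$.

Both $\mathbb ES$ and $\mathrm{Cov}(T,S)$ are linear in the channel $P_{S|T}$, and $I(T;S)$ is convex in it. The pairs $(u,x)$ attainable with $I(T;S)\le J$ therefore form a convex set. Its upper boundary $x_J$ is concave. ∎

### B.4 Proof of Theorem 7

*Upper bound.* Use the top-$B$ rule with uniformly random tie-breaking, and let $S$ indicate that record 1 is verified. By symmetry, $\mathbb ES=\alpha$. Since $T_1-Z_1-S$ is a Markov chain, (8) and Lemma 6 give

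$$
B\,\mathbb Em_s(Y)=\mathbb EN=K\,\mathbb E[T_1S]\le Bp+Kx_J(\alpha)=Bq_J .
$$

Jensen's inequality and monotonicity give $G(s)\le F(q_J)$.

*Lower bound.* Write $q=q_J$, and note that $q>p$. Let $Z$ be a bit with mean $\alpha$ and covariance $x_J(\alpha)$ with $T$. This screen is admissible. Flagged records have score $q$, and the others have score $q-(q-p)/(1-\alpha)$.

The number of flagged records is $A\sim\mathrm{Bin}(K,\alpha)$. Its probabilities $P_k$ satisfy $(B-k)P_k=(1-\alpha)[(k+1)P_{k+1}-kP_k]$. Summing over $k<B$ gives de Moivre's identity

$$
\mathbb E(B-A)_+=B(1-\alpha)\delta.\tag{10}
$$

The policy verifies $(B-A)_+$ unflagged records, so $\mathbb EN=Bq-B\delta(q-p)$. By (8),

$$
\mathbb Em_s(Y)-p=(1-\delta)(q-p).
$$

Since $p\le m_s\le q$, concavity gives

$$
F(m_s(Y))-F(p)\ge\frac{m_s(Y)-p}{q-p}\,[F(q)-F(p)].
$$

Taking expectations proves the lower bound.

*Size of $\delta$.* Robbins [15] showed that $n!=\sqrt{2\pi n}\,(n/e)^ne^{r_n}$ with $1/(12n+1)<r_n<1/(12n)$. Hence $r_K<r_B+r_{K-B}$, and

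$$
\delta\le\sqrt{\frac K{2\pi B(K-B)}}.
$$

For $K\ge3$ this is at most $\sqrt{3/(4\pi)}<1/2$. For $K=2$, we have $\delta=1/2$.

*Sharpness.* Take the decoupled model with $J=h(p)$. Then $x_J=\bar x$ and $G^\star=I_{\rm ver}\mathbb E\min\{B,M\}$.

If $p=\alpha$, then $q_J=1$, and by (10) the leverage is $(1-\delta)I_{\rm ver}B(1-p)$. The lower bound is then an equality.

If $p\to0$, then eventually $Bq_J=Kp$, while $\mathbb E\min\{B,M\}=Kp-O(p^2)$. The ratio of the leverage to the upper bound tends to $1$. ∎

### B.5 Proof of Theorem 8

Put $v=\alpha(1-\alpha)p(1-p)=\nu/K$ and

$$
\mu_1=\alpha p,\quad\mu_2=(1-\alpha)(1-p),\quad\mu_3=\alpha(1-p),\quad\mu_4=(1-\alpha)p .
$$

Each $\mu_j$ is at least $v$, and $\sum_j1/\mu_j=1/v$. With $\phi(t)=(1+t)\ln(1+t)-t$, we have

$$
\iota(\alpha,x)=\sum_j\mu_j\,\phi(\pm x/\mu_j),\qquad \partial_x^2\iota(\alpha,x)=\sum_j\frac1{\mu_j\pm x},\tag{11}
$$

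where the sign is $+$ for $j=1,2$ and $-$ for $j=3,4$. We claim that, for $0\le x\le\bar x(\alpha)$,

$$
\tfrac12\,x\ln(1+x/v)\le\iota(\alpha,x)\le4x\ln(1+x/v).\tag{12}
$$

For the lower bound, $\mu_j\pm x\le\mu_j(1+x/v)$ gives $\partial_x^2\iota\ge1/(v+x)$. Both $\iota$ and $\partial_x\iota$ vanish at $0$. Hence $\iota\ge\int_0^x\ln(1+z/v)\,dz$, and concavity of the integrand gives the bound.

For the upper bound, use $\phi(t)\le t\ln(1+t)$ for $t\ge0$, and $\phi(-t)\le t^2$ for $0\le t\le1$. The first two terms of $\iota$ sum to at most $2x\ln(1+x/v)$. The last two sum to at most

$$
x\Big(\frac x{\mu_3}+\frac x{\mu_4}\Big)\le x\min\{2,x/v\}\le2x\ln(1+x/v).
$$

This proves (12).

Let $\ell=J/v$ and $\xi=\ell/\ln(1+\sqrt\ell)$, so that $\Lambda=K\min\{\bar x(\alpha),v\xi\}$. From $t/(1+t)\le\ln(1+t)\le t$ we get $\sqrt\ell\le\xi\le\sqrt\ell+\ell$. Thus $1+\sqrt\ell\le1+\xi\le(1+\sqrt\ell)^2$, and

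$$
J\le v\xi\ln(1+\xi)\le2J .
$$

By (12), $x>2v\xi$ implies $\iota>J$, and $x\le v\xi/8$ implies $\iota\le J$. Therefore

$$
\Lambda/8\le Kx_J(\alpha)=B(q_J-p)\le2\Lambda .
$$

The function $g(t)=F(p+t)-F(p)$ is concave and nondecreasing on $[0,1-p]$, with $g(0)=0$. So $t\le kt'$ with $k\ge1$ implies $g(t)\le k\,g(t')$. It follows that

$$
g(\Lambda/B)/8\le g(q_J-p)\le2g(\Lambda/B).
$$

Theorem 7 and $\delta\le1/2$ complete the proof. ∎

### B.6 Proof of Corollary 9

Hoeffding [16, Theorem 1 and its proof] showed that

$$
\inf_{p<q<1}\frac{d(q\|p)}{(q-p)^2}=\frac1{c(p)^2}.
$$

Since $\alpha\,d(q_J\|p)\le J$, we get $B(q_J-p)\le c(p)\sqrt{JKB}$. The bound follows from $G^\star\le F(q_J)\le I_{\rm ver}Bq_J$.

For sharpness, fix $q\in(p,1)$. Let $B\to\infty$ with $K=B^2$ and $J=\iota(\alpha,\alpha(q-p))$. Then $q_J\ge q$, $JK=B\,d(q\|p)+O(1)$ and $\delta\to0$. By Theorem 7, every valid constant is at least $(q-p)/\sqrt{d(q\|p)}$. Take the supremum over $q$. ∎

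### B.7 Proof of Theorem 10

*Step 1: a formula for the efficiency.* We show that

$$
e(s)=\inf_{0<u<1}\frac{C_s(u)}{x_J(u)}.\tag{13}
$$

Call the right side $c$. By Lemma 6, $c\in[0,1]$, and every admissible profile $t$ satisfies $m_s-p\ge c(m_t-p)\ge0$. With $g$ as in B.5, this gives $g(m_s-p)\ge c\,g(m_t-p)$. By (3), $e(s)\ge c$.

Conversely, take the decoupled model, fix a rational $u=B/K$, and let $K\to\infty$. Then $Y\to u$ in probability, so the leverage of $s$ divided by $KI_{\rm ver}$ tends to $C_s(u)$. By Theorem 7, the optimal leverage divided by $KI_{\rm ver}$ tends to $x_J(u)$. Continuity in $u$ gives $e(s)\le c$.

*Step 2: the best screen.* We use the majorization inequality of Hardy, Littlewood and Pólya [17]. If $s,t$ are profiles with the same mean and $C_s\ge C_t$, then $\int\Phi(s)\ge\int\Phi(t)$ for every continuous convex $\Phi$ on $[0,1]$.

Since $x_J$ is concave and $0\le x_J\le\bar x$, it is absolutely continuous with $-p\le x_J'\le1-p$. For $c\in[0,1]$, the function $t_c=p+cx_J'$ is therefore a profile, and $C_{t_c}=cx_J$. Its information $\Psi(c)=\int d(t_c\|p)$ is continuous and strictly increasing, with $\Psi(0)=0$.

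The screen that reveals $T$ with probability $J/h(p)$, and otherwise erases it, has information exactly $J$. Comparing it with $t_1$ by Lemma 6 and majorization gives $\Psi(1)\ge J$. So $e_J$ exists and is unique.

By (13), the admissible profile $t_{e_J}$ has efficiency $e_J$. Any admissible profile of efficiency $c$ majorizes $t_c$. Hence $\Psi(c)\le J$, and $c\le e_J$.

*Step 3: asymptotics.* Let $\tau=p(1-p)$. We claim that, as $J\to0$,

$$
\int_0^{1/2}(x_J')^2\ \sim\ \int_{1/2}^1(x_J')^2\ \sim\ \frac{\tau J}2\ln\frac1J .\tag{14}
$$

Fix $0<\varepsilon\le1/4$ and put $v=\tau u(1-u)$. For $0\le x\le\varepsilon v$, formula (11) gives

$$
\frac{x^2}{2v(1+\varepsilon)}\le\iota(u,x)\le\frac{x^2}{2v(1-\varepsilon)} .
$$

As $\iota$ increases in $x\ge0$, it follows that $x_J(u)^2/(2Jv)\in[1-\varepsilon,1+\varepsilon]$ whenever $v\ge4J/\varepsilon^2$. With $R=8/(\tau\varepsilon^2)$, we obtain

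$$
x_J(u)=(1+O(\varepsilon))\sqrt{2\tau Ju},\qquad RJ\le u\le\varepsilon .
$$

By concavity, the one-sided derivatives at $u$ lie between the difference quotients over $[u,(1+\sqrt\varepsilon)u]$ and $[(1-\sqrt\varepsilon)u,u]$. Hence

$$
x_J'(u)=(1+O(\sqrt\varepsilon))\sqrt{\frac{\tau J}{2u}},\qquad 2RJ\le u\le\varepsilon/2,
$$

with an absolute implied constant. The same argument gives this estimate for $-x_J'(1-u)$.

Within distance $2RJ$ of the endpoints, we have $|x_J'|\le1$. On $[\varepsilon/2,1-\varepsilon/2]$, monotonicity of $x_J'$ gives $(x_J')^2=O_\varepsilon(J)$. These ranges contribute only $O_{p,\varepsilon}(J)$. Integrating, and letting $J\to0$ and then $\varepsilon\to0$, proves (14).

Suppose $c=c(J)$ satisfies $\int_0^{1/2}d(t_c\|p)\le J$. Pinsker's inequality and (14) force $c\to0$. Then $d(t_c\|p)=(1+o(1))c^2(x_J')^2/(2\tau)$ uniformly in $u$. Each half of $(0,1)$ thus contributes

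$$
(1+o(1))\,\frac{c^2J}4\ln\frac1J\tag{15}
$$

to $\Psi(c)$. Taking $c=e_J$ gives $e_J^2\sim2/\ln(1/J)$.

Finally, suppose $s$ has efficiency $c$ in the decoupled model over $B\le K/2$. The limit argument of Step 1 gives $C_s\ge cx_J$ on $[0,1/2]$. Let $\tilde x$ equal $x_J$ on $[0,1/2]$ and its chord on $[1/2,1]$. Then $\tilde x$ is concave, and concavity of $C_s$ gives $C_s\ge c\tilde x$ on $[0,1]$. Majorization yields $\int_0^{1/2}d(t_c\|p)\le J$. By (15), $c\le(2+o(1))/\sqrt{\ln(1/J)}$. ∎

## Appendix C. Proofs for Appendix A

### C.1 Proof of Theorem 11

*Step 1: the gain.* Given the past, the likelihood of a screening observation or of a revealed type depends only on $T^K$. Given also the revealed type, the likelihood of a verification output depends only on $\Theta$. So $\Theta$ and $T^K$ remain independent given the transcript at every stage. Only informative outputs carry information about $\Theta$, and outputs carry no further information about $T^K$.

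Let $X_t$ be the type revealed in round $t$. Let $b_t$ be the posterior of $\Theta$ after that round in the global model, and let $b_t=P_\Theta$ in the decoupled model. The chain rule gives

$$
\mathrm{Gain}=\sum_{t=1}^B\mathbb E\big[X_t\,\mathcal I(b_{t-1})\big].
$$

*Step 2: a lower bound on the cost.* After round $B$, reveal the remaining types in index order as $X_{B+1},\dots,X_K$. The extended transcript determines $T^K$, and $M=\sum_iT_i=\sum_tX_t$.

Let $\mathcal F_t$ be generated by $M$, $X_1,\dots,X_t$ and the beliefs up to round $\min\{t,B\}$. Put

$$
M_t=M-X_1-\dots-X_t,\qquad \rho_t=\mathbb P(X_t=1\mid\mathcal F_{t-1}),\qquad r_t=\frac{M_{t-1}}{K-t+1}.
$$

Expand $H(T^K\mid M)$ along the extended transcript by the chain rule. Since $M$ is a function of $T^K$, conditioning on it cannot increase the screening terms. The outputs contribute nothing, and $X_t$ contributes at most $\mathbb Eh(\rho_t)$. Therefore

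$$
\mathbb E\ln\binom KM=H(T^K\mid M)\le\mathrm{Cost}+\sum_{t=1}^K\mathbb Eh(\rho_t).\tag{16}
$$

On every path, $\prod_tr_t^{X_t}(1-r_t)^{1-X_t}=\binom KM^{-1}$. The left side of (16) thus equals $\sum_{t\le K}\mathbb E[h(\rho_t)+d(\rho_t\|r_t)]$. It follows that

$$
\mathrm{Cost}\ge\sum_{t=1}^B\mathbb E\,d(\rho_t\|r_t).\tag{17}
$$

*Step 3: the Lagrangian.* By the Gibbs variational formula, (7) is equivalent to

$$
\psi_t(m,b)=\max_\rho\Big\{(1-\rho)\psi_{t+1}(m,b)+\rho\big[\lambda\mathcal I(b)+\mathbb E\psi_{t+1}(m-1,b')\big]-d(\rho\|r)\Big\}.
$$

By Step 1, given $\mathcal F_{t-1}$ and $X_t=1$, the belief $b_t$ has the law of $b_{t-1}'$. If $X_t=0$, the belief is unchanged. Hence

$$
\mathbb E\psi_{t-1}(M_{t-1},b_{t-1})\ge\mathbb E\big[\psi_t(M_t,b_t)+\lambda X_t\mathcal I(b_{t-1})-d(\rho_t\|r_t)\big].
$$

Summing over $t\le B$ and using (17) gives

$$
\lambda\,\mathrm{Gain}-\mathrm{Cost}\le\mathbb E\psi_0(M,P_\Theta).\tag{18}
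$$

The following protocol attains equality. In each round, the screen computes the maximizing $\rho$ from $T^K$ and the transcript. With probability $\rho$ it names a uniformly chosen unverified informative record. Otherwise it names a uniformly chosen unverified uninformative one. The named record is verified.

The likelihood of the past transcript depends on the unverified types only through their sum. They are therefore exchangeable given the past, and the named index is uniform given the past. Round $t$ thus costs exactly $\mathbb E\,d(\rho_t\|r_t)$, and (18) is an equality.

*Step 4: duality.* Inequality (18) bounds $G^{\rm int}(L)$ by the stated infimum. Mixing protocols through the seed shows that $G^{\rm int}$ is concave. It is also bounded and nondecreasing, so it has a supergradient $\kappa\ge0$ at $L>0$. Every protocol then satisfies

$$
\mathrm{Gain}\le G^{\rm int}(L)+\kappa(\mathrm{Cost}-L).
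$$

Apply this to the protocol of Step 3. If $\kappa>0$, the choice $\lambda=1/\kappa$ gives $L+\mathbb E\psi_0\le\lambda G^{\rm int}(L)$. If $\kappa=0$, then $\mathbb E\psi_0\le\lambda G^{\rm int}(L)$ for every $\lambda$, and we let $\lambda\to\infty$. This proves the formula.

*Step 5: the decoupled model.* Here (7) is linear in $e^{\psi_t}$. It is the recursion for $\mathbb Ee^{\lambda I_{\rm ver}N}$, where $N$ counts hits under sampling without replacement. This gives the hypergeometric sum.

Now take a protocol of cost at most $JK$. Let $q$ and $\tilde q$ be the averages of $\mathbb EX_t$ over $t\le B$ and $t>B$, so that $\alpha q+(1-\alpha)\tilde q=p$. We have $\sum_t\mathbb Eh(\rho_t)\le H(X^K\mid M)$. Adding $H(M)$ to both sides of (16) therefore gives

$$
Kh(p)\le JK+H(X^K)\le JK+Bh(q)+(K-B)h(\tilde q).
$$

This says that $\iota(\alpha,\alpha(q-p))\le J$, so $q\le q_J$. The gain is $I_{\rm ver}Bq\le F(q_J)$. Finally, $G^\star\le G^{\rm int}(JK)$ because admissible screens give protocols of cost at most $JK$. ∎
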